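# Survival Mediation with Many Visits: Sample Complexity under Sufficient Causes of Bounded Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficient influence function for survival mediation with a time-dependent mediator contains one density ratio per visit. In the saturated model, a randomized trial with $K$ visits can therefore need exponentially many subjects. We show that polynomially many suffice, at any fixed accuracy, when each sufficient cause of death involves the mediator at no more than $r$ visits. This allows an arbitrary frailty in the hazard, effects at arbitrary lags, and hidden multistage disease. We assume that changing the mediator at one visit changes the likelihood of its history by at most a factor $\Gamma$, and that survival probabilities are bounded away from zero. The mediator dynamics are otherwise unknown and need not be Markov. For finite-valued mediators, fixed small $\varepsilon$ and large $K$, the minimax sample size for accuracy $\varepsilon$ is
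$$K^{\,\Gamma^{\Theta(r)}\log(1/\varepsilon)}.$$
The upper bound extends to general mediators whose causes form a Vapnik–Chervonenkis class, and to right censoring of bounded order. The lower bound holds even for a known mediator law. For $r=1$ and i.i.d. binary mediators with known laws, we find the exact constant in the exponent as $K\to\infty$ and then $\varepsilon\to0$.

## 1 Introduction

A treatment often affects survival through a variable that is measured repeatedly during follow-up. Zheng and van der Laan (2012) defined direct and indirect effects for this setting by stochastic interventions. They identified these effects through a mediation formula and derived its efficient influence function in a saturated model. Later work added time-dependent covariates and flexible estimation (Zheng and van der Laan, 2017; Vansteelandt et al., 2019; Díaz, Williams and Rudolph, 2023).

The formula combines the hazards of one arm with the mediator histories of the other. If treatment has a sustained effect on the mediator, the two arms soon have almost no histories in common. Suppose that a binary mediator equals one at each visit independently, with probability $2/3$ in one arm and $1/3$ in the other. Suppose also that death is a fair coin toss at the last visit. With $K$ visits and equal allocation, the efficient influence function has variance $\frac12(3/2)^K$, which exceeds $10^8$ at $K=50$. Zheng and van der Laan (2012) caution that their targeted estimator remains vulnerable to a lack of experimental support. We ask how much support the problem requires.

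This difficulty is known as the curse of horizon, and it is an instance of the failure of overlap in high dimensions (D'Amour et al., 2021). It can be avoided when the observed process is Markov (Liu et al., 2018; Kallus and Uehara, 2020). It can also be avoided when a hidden state mixes (Hu and Wager, 2023) or is suitably revealed by the observations (Zhang and Jiang, 2024). An ordinary frailty can violate all three conditions. It persists for life, it need not be visible in the mediator, and through selection of survivors it makes the observed hazard depend on the entire history.

Another approach assumes that the outcome is a polynomial of low degree (Cortez-Rodriguez, Eichhorn and Yu, 2023; Kalavasis, Zadik and Zampetakis, 2024). A survival probability is a product over visits, however, and typically has degree $K$.

We work in the sufficient-cause model of Rothman (1976). We bound the number $r$ of visits involved in any one cause, but not the number of causes or their variation between subjects. Under this restriction and a two-sided positivity condition at single visits, we prove three main results.

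First, the product of density ratios can be replaced by an explicit signed weight that, for any fixed bias, is bounded by a polynomial in $K$ (theorem 1). Second, for finite-valued mediators or Vapnik–Chervonenkis (VC) classes of causes, and with survival bounded away from zero, a g-computation estimator attains fixed accuracy from polynomially many subjects without any knowledge of the mediator law (theorem 2). Third, for finite-valued mediators the exponent has the optimal form (theorem 3). In particular, for fixed $r$, uniformly consistent estimation from $n$ subjects is possible exactly when $\log K=o(\log n)$. To our knowledge, no polynomial bound was previously available for this parameter under an unrestricted frailty, even with $r=1$.

Several tools are borrowed. Lemma 2 adapts Razborov's (1995) proof of Håstad's (1987) switching lemma, in the form that Lecomte and Tan (2021) use to prove the Fourier bound of Mansour (1995). Our version exchanges visits between two histories, which accommodates dependent and continuous mediators. The extrapolation uses a logarithmic map as in Barvinok (2016). Complex analysis plays a related role in population recovery (Polyanskiy, Suresh and Wu, 2017), and Taylor expansions in a policy appear in Farias et al. (2022). The main lower bounds use moment matching (Lepski, Nemirovski and Spokoiny, 1999).

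Section 2 treats uncensored data, section 3 adds right censoring, and section 4 discusses limitations. Proofs are in the appendices.

## 2 No Right Censoring

### 2.1 Data and parameter of interest

A binary treatment $A$ is randomized with probability $1/2$. Write $a\ne a'$ for its two values. At visit $t=1,\dots,K$, a subject who is alive has a mediator value $Z_t\in\mathcal Z$ and may then die. Let $T\in\{1,\dots,K,\infty\}$ be the failure time and $dN_t=I(T=t)$. We observe i.i.d. copies of
$$O=(A,T,Z_1,\dots,Z_{T\wedge K}).$$
Baseline covariates are omitted. A fixed number of strata can be analysed separately.

For an arm $b$, let $G_b$ be the law on $\mathcal Z^K$ obtained by multiplying the conditional laws of $Z_t$ given $A=b$, the earlier mediators and $T\ge t$. Let
$$Q_b(t\mid z)=P(T=t\mid A=b,\ Z_1=z_1,\dots,Z_t=z_t,\ T\ge t),\qquad \bar Q_b(t\mid z)=\prod_{s\le t}\{1-Q_b(s\mid z)\}.$$
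The data in arm $b$ can thus be generated by drawing a full history $Z\sim G_b$, drawing $T$ with survival function $\bar Q_b(\cdot\mid Z)$, and hiding the mediators after $T$.

The mediation formula is
$$\Psi=\int \bar Q_a(K\mid z)\,dG_{a'}(z).\tag{1}$$
Under the identifiability conditions of Zheng and van der Laan (2012, theorem 1), this is the probability of surviving under treatment $a$ when the mediators follow their conditional distributions under $a'$. Our results concern the statistical parameter (1). The natural direct and indirect effects are its differences from the two arm-specific survival probabilities, which sample proportions estimate at rate $n^{-1/2}$.

### 2.2 Sufficient causes of bounded order

A *response type* is a map $\tau:\mathcal Z^K\to\{1,\dots,K,\infty\}$ that gives a subject's failure time under each mediator history. It has *order $r$* if, for every $t$,
$$I\{\tau(z)\le t\}=\max_{I\subseteq\{1,\dots,t\},\ |I|\le r}c_{t,I}(z_I)\tag{2}$$
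for some measurable functions $c_{t,I}$ with values in $\{0,1\}$. We call these functions the causes. The empty set $I$ is allowed, and represents death regardless of the mediator.

In words, whenever the subject is dead by time $t$, there are at most $r$ visits whose mediator values were enough to ensure it. The visits may be far apart, and may differ between subjects and between histories.

Let $\mathcal Q_r$ be the class of survival functions $\bar Q(t\mid z)=P\{\tau(z)>t\}$, where $\tau$ is a random type of order $r$ with jointly measurable causes. This class is convex. It is closed under products, because the minimum of two types of order $r$ has order $r$. In the following examples, $U$ is an arbitrary frailty of any dimension.

1. *Frailty models.* Given $U$, the hazard at $t$ is any function $h_t(U,z_{t-r+1},\dots,z_t)$. Let death occur when an independent uniform variable falls below $h_t$. This gives order $r$.

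2. *Additive effects at all lags.* Given $U$, the survival function is $\exp\{-\sum_{u\le t}\sum_{s\le u}\beta_{us}(U,z_s)\}$ with $\beta_{us}\ge0$. Using one independent exponential variable per term gives order one.

3. *Hidden multistage disease* (Armitage and Doll, 1954). A subject makes $r$ successive transitions, at most one per visit, and the last is death. The probability of transition $j$ at visit $t$ is $h_{tj}(U,z_t)$. With independent uniforms $\xi_{tj}$, the subject is dead by $t$ exactly when some $t_1<\dots<t_r\le t$ satisfy $\xi_{t_jj}\le h_{t_jj}(U,z_{t_j})$ for all $j$. This gives order $r$.

Fix $r\ge1$, $V\ge1$, $\Gamma\ge2$ and $0<\eta\le1/2$. We use the following conditions.

**S1.** $\bar Q_a$ and $\bar Q_{a'}$ belong to $\mathcal Q_r$.

**S2.** For each $I$, the causes $c_{t,I}$ belong to a known class of VC dimension at most $V$, with the usual measurability of empirical suprema and minimizers.

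**P1.** For some probability measure $\nu$ on $\mathcal Z$, each $G_b$ has a positive density $g_b$ with respect to $\nu^K$, and $g_b(z)\le\Gamma g_b(\tilde z)$ whenever $z$ and $\tilde z$ differ at one visit.

**P2.** $\bar Q_b(K\mid z)\ge\eta$ for both arms and all $z$.

If $\mathcal Z$ has $d$ elements, S2 holds automatically with $V=d^r$. For a real mediator, it holds with $V=r$ in examples 2 and 3, and in example 1 with $r=1$, if the functions $h$ and $\beta$ are nondecreasing in the mediator. The causes are then orthants.

Condition P1 is positivity at one visit given all other visits. In learning theory it is called local smoothness (Awasthi, Feldman and Kanade, 2013). For finite $\mathcal Z$, it holds with $\Gamma=\delta^{-q-1}$ for a Markov chain of order $q$ whose conditional probabilities are at least $\delta$. It holds with $\Gamma=1/\delta$ if the mediators are independent given an arbitrary latent process and each value has conditional probability at least $\delta$. It is also preserved by mixtures. It allows the total variation distance between $G_a$ and $G_{a'}$ to approach one exponentially fast.

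### 2.3 A replacement for the product of density ratios

Draw $Z\sim G_a$ and $Z'\sim G_{a'}$ independently. Form a hybrid history by using $Z'_t$ in place of $Z_t$ at each visit independently with probability $\theta$. Its density $g^{(\theta)}$ is a polynomial in $\theta$, so it is defined for complex $\theta$. We have $g^{(0)}=g_a$ and $g^{(1)}=g_{a'}$.

Arm $a$ directly supports only small values of $\theta$. The point of the construction is that, under S1, the survival probability can be extrapolated to $\theta=1$ at a rate that does not depend on $K$. Put
$$M=(1+\Gamma^2)^{512r},\qquad \beta=1-\frac1{eM},\qquad \rho=\frac{1-1/M}{\beta},\qquad s_0=\log(1+\Gamma^2),$$
$$\vartheta(s)=(1+2\Gamma^{-2})\operatorname{expit}(s)-\Gamma^{-2},\qquad \psi(\zeta)=\vartheta\Big(-s_0-\frac{\log(1-\beta\zeta)}{256r}\Big).$$
Then $\psi(0)=0$ and $\psi(\rho)=1$. Writing $[\zeta^j]$ for a Taylor coefficient at zero, define the real-valued weight
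$$w_k(z)=\sum_{j=0}^k\rho^j\,[\zeta^j]\,\frac{g^{(\psi(\zeta))}(z)}{g_a(z)}.\tag{3}$$

**Theorem 1.** *Suppose P1 holds on an arbitrary measurable space $\mathcal Z$. For every $k\ge1$ and every $\bar Q\in\mathcal Q_r$,*
$$\Big|\int w_k\,\bar Q(K\mid\cdot)\,dG_a-\int\bar Q(K\mid\cdot)\,dG_{a'}\Big|\le\delta_k\equiv4Me^{-k/(2M)},\tag{4}$$
$$\sup_z|w_k(z)|\le B_k\equiv(6+14\Gamma^2K/k)^k.\tag{5}$$

The bias bound $\delta_k$ does not involve $K$. Applying (4) to two survival functions gives a stability inequality in which the weight no longer appears.

**Corollary 1.** *Under P1, let $D$ be the difference at time $K$ of two members of $\mathcal Q_r$. For every $k\ge1$,*
$$\Big|\int D\,dG_{a'}\Big|\le2\delta_k+B_k\int|D|\,dG_a.$$

In words, a fit from $\mathcal Q_r$ that is accurate enough on the histories of its own arm also has the right average over the histories of the other arm.

### 2.4 Estimators

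#### 2.4.1 IPTW

If the mediator laws are known, let
$$\hat\Psi^{IPTW}=\frac2n\sum_{i=1}^nI(A_i=a,\ T_i>K)\,w_k(Z_i).\tag{6}$$
Only survivors contribute, so the histories needed in (6) are observed. Under S1 and P1, theorem 1 gives
$$E|\hat\Psi^{IPTW}-\Psi|\le\delta_k+B_k\sqrt{2/n}.$$
No hazard is fitted. For finite-state Markov mediators, a forward recursion over $(Z_t,Z'_t)$ evaluates (3) with a number of arithmetic operations polynomial in $K$, $k$ and $|\mathcal Z|$.

By linearity, (4) extends to signed combinations of members of $\mathcal Q_r$, with the bias multiplied by the total absolute weight. This covers proportional hazards in cumulative exposure. Let $\mathcal Z=[0,1]$, let $\bar z_t$ be the running mean, and suppose that
$$\bar Q_a(K\mid z)=\exp\Big\{-\sum_t\lambda_te^{\gamma\bar z_t}\Big\},\qquad\lambda_t\ge0.$$
Each $\bar z_t$ is a survival probability of order one: choose $s\le t$ at random, and survive with probability $z_s$. Expanding both exponentials shows that (4) holds for $r=1$, with the additional factor $\exp(e^{|\gamma|}\sum_t\lambda_t)$.

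#### 2.4.2 g-computation

Now let the mediator laws be unknown, and split $2n$ subjects into two halves. Consider the equal-weight mixtures of $\lceil\sqrt n\rceil$ types of order $r$ whose causes satisfy S2. For each arm $b$, let $\hat{\bar Q}_b$ be such a mixture that minimizes the average, over the first half, of the loss
$$2I(A=b)\sum_{t=1}^KI(T\ge t)\{dN_t-Q(t\mid Z)\}^2.\tag{7}$$
Here $Q$ is the hazard of the candidate mixture, set to zero once its survival function has reached zero. On the second half, compute
$$\hat\Psi^{gcomp}=\frac2n\sum_iI(A_i=a',\ T_i>K)\,\frac{\hat{\bar Q}_a(K\mid Z_i)}{\hat{\bar Q}_{a'}(K\mid Z_i)\vee\eta}.\tag{8}$$
The denominator accounts for the histories in arm $a'$ that death cut short.

**Theorem 2.** *Suppose S1, S2, P1 and P2 hold, and let $e_n=8K\{V(K+1)^{r+1}\}^{1/4}n^{-1/10}$. Then*
$$E|\hat\Psi^{gcomp}-\Psi|\le\inf_{k\ge1}\{2\delta_k+(B_k+2/\eta)\,e_n\}.\tag{9}$$

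The estimator uses neither $\Gamma$ nor $k$, and it estimates no mediator density.

### 2.5 Sample complexity

For a given model, let $n^*(\varepsilon,K)$ be the least sample size at which some estimator satisfies $P(|\hat\Psi-\Psi|\le\varepsilon)\ge3/4$ throughout the model. Write $\ell=\log(1/\varepsilon)$.

**Theorem 3.** *Let $|\mathcal Z|=d\ge2$ and $V=d^r$, and consider the model defined by S1, P1 and P2. There is a universal constant $C$ such that, for all $K\ge1$ and $\varepsilon\le10^{-3}$,*
$$\Big(\frac{K}{\Gamma^{8r}\ell}\Big)^{\Gamma^{r/2}\ell/192}\ \le\ n^*(\varepsilon,K)\ \le\ \frac{V^3}{\eta^{10}}\Big(2+\frac K\ell\Big)^{\Gamma^{Cr}\ell}.\tag{10}$$
*The upper bound also holds for general $\mathcal Z$ under S2. The lower bound holds even if the mediators are i.i.d. binary with known laws, nobody dies in arm $a'$, and arm $a$ follows example 1.*

Both bounds carry over to the natural direct and indirect effects, since the laws used for the lower bound have the same arm-specific survival probabilities.

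**Corollary 2.** *In the finite model of theorem 3, fix $r,\Gamma,d,\eta$. Uniformly in $K\ge1$ and $\varepsilon\le10^{-3}$,*
$$\log n^*(\varepsilon,K)\asymp\ell\log(2+K/\ell).$$
*As $n\to\infty$ with $K=K_n$, uniformly consistent estimation is possible if and only if $\log K=o(\log n)$.*

The negative half applies with $r=1$. Thus, when the hazard depends only on the current mediator and an unrestricted frailty, no sample size that is a fixed power of $K$ gives uniform consistency.

For the basic design we can find the exact exponent. For distinct $p,p'\in(0,1)$, put
$$\alpha(q)=3\arctan\frac{2q-1}{\sqrt3},\qquad \rho_*=\left|\frac{\sin\{(\alpha(p)-\alpha(p'))/2\}}{\cos\{(\alpha(p)+\alpha(p'))/2\}}\right|\in(0,1).$$

**Theorem 4.** *Consider the model in which S1 holds with $r=1$, and the mediators are i.i.d. Bernoulli with known probabilities $p$ in arm $a$ and $p'$ in arm $a'$. For each $k$, an explicit estimator of the form (6) has bias at most $\rho_*^{k+1}/(1-\rho_*)$ and variance at most $C_{p,p'}K^k/n$. Moreover,*
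$$\lim_{\varepsilon\to0}\ \liminf_{K\to\infty}\frac{\log n^*(\varepsilon,K)}{\ell\log K}=\lim_{\varepsilon\to0}\ \limsup_{K\to\infty}\frac{\log n^*(\varepsilon,K)}{\ell\log K}=\frac1{\log(1/\rho_*)}.$$

For $p=0.6$ and $p'=0.4$, we have $\rho_*\approx0.338$. In this asymptotic sense, each additional factor of $K$ in the sample size divides the attainable error by about three.

The last result of this section shows that S1 cannot be dropped. It also shows that P1 cannot be weakened to the usual positivity condition given the past.

**Lemma 1.** *Let $d=\Gamma=2$, $\eta=1/2$ and $\varepsilon=1/20$.*

*(i) Under P1 and P2 alone, $n^*\ge e^{K/18}$.*

*(ii) Keep P2 and S1 with $r=1$. In place of P1, require that each mediator value have probability at least $1/3$ given the past. Then $n^*\ge e^{c\sqrt K}$ for a universal $c>0$ and all large $K$.*

## 3 Right Censoring

As in Zheng and van der Laan (2012, section 3), let censoring at visit $t$ follow the opportunity to die at $t$. Let $\tilde T$ be the time of exit by death or censoring. Define $G_b$ and $Q_b$ among subjects with $\tilde T\ge t$, and let $dN_t$ indicate an observed death. Under sequentially randomized censoring, the parameter is still (1).

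Let $\bar G_{C,b}(t\mid z)$ be the product, up to time $t$, of one minus the censoring hazards. The survival function of $\tilde T$ is then $\Pi_b=\bar Q_b\bar G_{C,b}$.

Fit $\bar Q_a$ by (7), with risk indicator $I(\tilde T\ge t)$. Fit $\Pi_{a'}$ in the same way, treating exit as the event and allowing unions of two causes from S2. In (8), replace $T$ by $\tilde T$ and $\hat{\bar Q}_{a'}$ by $\hat\Pi_{a'}$.

**Theorem 5.** *Suppose S1, S2 and P1 hold, together with the following conditions.*

**C1.** *$\bar G_{C,a'}$ belongs to $\mathcal Q_r$, and its causes satisfy S2.*

**C2.** *$\Pi_b(K\mid z)\ge\eta$ for both arms and all $z$.*

*Then the modified estimator satisfies (9), with $B_k$ replaced by $B_k/\sqrt\eta$ and $V$ by $2V$. The upper bound in (10) continues to hold.*

In the finite model the lower bound also continues to hold, since the absence of censoring is a special case.

## 4 Summary and Discussion

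The exponential cost of survival mediation in the saturated model comes from allowing very many visits to act jointly in a single cause of death. When each cause involves at most $r$ visits, and under the other conditions of theorem 3, the cost at fixed accuracy is polynomial in the number of visits. Its degree is $\Gamma^{\Theta(r)}\log(1/\varepsilon)$. The degree is therefore governed by $\Gamma^r$, the overlap needed for one cause. Theorem 1 applies to any two laws satisfying P1, so it also covers other stochastic interventions on a time-dependent exposure.

The constants in the general bounds are far too large for planning a study, although theorem 4 shows that the true exponent can be moderate. The estimator (8) uses an exhaustive search, and we make no claim about its computation. Condition S1 is a substantive assumption, and the weights can amplify departures from it. Condition P1 excludes Gaussian mediators. Finally, we have taken causal identification as given, and we have not treated time-dependent confounders.

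## Appendix A1

### Exchanging visits between two histories

Let $f(x)=\max_{|I|\le r}c_I(x_I)$, as in (2). For a pair of histories $\omega=(x,\tilde x)$, put $f(\omega)=f(x)$, and say that $I$ *fires* at $\omega$ if $c_I(x_I)=1$. Let $\omega^R$ be the pair with its two histories exchanged at the visits in $R$. Define
$$\Delta_S(\omega)=\sum_{R\subseteq S}(-1)^{|S\setminus R|}f(\omega^R).$$

**Lemma 2.** *Let $\mu$ be a law on pairs such that $\mu(\omega^{\{t\}}\in E)\le\Lambda\mu(E)$ for all visits $t$ and events $E$. Then, for every $k\ge1$,*
$$\sum_{|S|=k}E_\mu|\Delta_S|\le(16r\Lambda)^k.$$

*Proof.* Fix an ordering of the subsets of visits, and use it for every choice below. This makes the choices measurable. Suppose $|S|=k$ and $\Delta_S(\omega)\ne0$. We construct a set $R(\omega,S)\subseteq S$ such that $S$ can be recovered from $\omega^{R(\omega,S)}$ and one of at most $(4r)^k$ codes.

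Start with $S_0=S$ and $\omega_0=\omega$. Suppose $S_{j-1}$ is nonempty and $\Delta_{S_{j-1}}(\omega_{j-1})\ne0$. Then $f$ is not constant on the cube $\{\omega_{j-1}^R:R\subseteq S_{j-1}\}$. Let $I_j$ be the first set that fires somewhere on this cube, and put $D_j=I_j\cap S_{j-1}$. The set $D_j$ is nonempty, for otherwise $f$ would equal one on the whole cube.

Choose $R_j\subseteq D_j$ such that $I_j$ fires at $\omega_{j-1}^{R_j}$, and put $S_j=S_{j-1}\setminus D_j$. The quantity $\Delta_{S_{j-1}}(\omega_{j-1})$ is a signed sum of $\Delta_{S_j}(\omega_{j-1}^P)$ over $P\subseteq D_j$. We can therefore choose $P_j\subseteq D_j$ for which this term is nonzero, and set $\omega_j=\omega_{j-1}^{P_j}$. Stop when $S_j$ is empty, and let $R(\omega,S)=\bigcup_jR_j$.

The code lists the elements of $D_1,D_2,\dots$ in turn. For each element of $D_j$ it records its position in $I_j$, whether it belongs to $R_j\triangle P_j$, and whether it is the last element of $D_j$. There are at most $(4r)^k$ codes.

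To decode, let $\xi_j=\omega_{j-1}^{R_j\cup R_{j+1}\cup\cdots}$, so that $\xi_1=\omega^{R(\omega,S)}$. The pair $\xi_j$ lies in the $j$th cube, so no set before $I_j$ fires there. The set $I_j$ does fire there, because $R_{j+1},R_{j+2},\dots$ are disjoint from it. Hence $\xi_j$ determines $I_j$. The code then gives $D_j$ and $\xi_{j+1}=\xi_j^{R_j\triangle P_j}$. Repeating this recovers $S=\bigcup_jD_j$.

Now let $E_{S,R}=\{\omega:\Delta_S(\omega)\ne0,\ R(\omega,S)=R\}$. Exchanges are involutions, so
$$\mu(E_{S,R})\le\Lambda^k\,\mu\{\xi:\xi^R\in E_{S,R}\}.$$
For fixed $\xi$, decoding shows that at most $(4r)^k2^k$ pairs $(S,R)$ satisfy $\xi^R\in E_{S,R}$. Summing gives $\sum_{|S|=k}\mu(\Delta_S\ne0)\le(8r\Lambda)^k$. The result follows because $|\Delta_S|\le2^k$. ∎

## Appendix A2

### Proof of Theorem 1

Let $\varphi(\theta)=\int\bar Q(K\mid z)\,g^{(\theta)}(z)\,d\nu^K(z)$. The target in (4) is $\varphi(1)$.

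*Step 1: a local bound.* Fix $\theta\in[0,1]$. Let $R_\theta$ contain each visit independently with probability $\theta$, and let $\mu_\theta$ be the law of $(Z,Z')^{R_\theta}$.

By P1, one exchange changes the density of $(Z,Z')^R$ by at most a factor $\Gamma^2$, for each fixed $R$. The same is then true of the mixture $\mu_\theta$. An exchange at $t$ also amounts to replacing $R_\theta$ by $R_\theta\triangle\{t\}$, which changes its probabilities by at most a factor $1/\{\theta\wedge(1-\theta)\}$. Lemma 2 therefore applies with
$$\Lambda_\theta=1/\max\{\Gamma^{-2},\ \theta\wedge(1-\theta)\}.$$

For one type, let $f(z)=I\{\tau(z)\le K\}$. Its expectation under the hybrid law is multilinear in the $K$ replacement probabilities. Its $k$th Taylor coefficient at $\theta$ is consequently
$$\sum_{|S|=k}E\,\Delta_S\big((Z,Z')^{R_\theta\setminus S}\big).$$
Exchanges within $S$ change only the sign of $\Delta_S$. By lemma 2, this coefficient is at most $(16r\Lambda_\theta)^k$ in absolute value. Averaging over types, and using $0\le\varphi(\theta)\le1$, gives
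$$|\varphi(\theta+\zeta)|\le2\qquad\text{for complex }|\zeta|\le1/(32r\Lambda_\theta).\tag{11}$$

*Step 2: mapping the unit disc.* The function $\vartheta$ maps $[-s_0,s_0]$ onto $[0,1]$. Take $s$ in this interval, and put $\sigma=\operatorname{expit}(s)$ and $\theta=\vartheta(s)$. For complex $|\xi|\le1/(128r)$,
$$|\operatorname{expit}(s+\xi)-\sigma|=\frac{\sigma(1-\sigma)\,|e^\xi-1|}{|1+\sigma(e^\xi-1)|}\le2|\xi|\{\sigma\wedge(1-\sigma)\}.$$
Also,
$$(1+2\Gamma^{-2})\{\sigma\wedge(1-\sigma)\}=\Gamma^{-2}+\theta\wedge(1-\theta)\le2/\Lambda_\theta.$$
Hence $|\vartheta(s+\xi)-\theta|\le1/(32r\Lambda_\theta)$.

For $|\zeta|<1$, the real part of $-\log(1-\beta\zeta)$ lies between $-\log2$ and $1+\log M$. Its imaginary part is less than $\pi/2$ in absolute value. Since $\log M=512rs_0$ and $\sqrt{1+\pi^2/4}<2$, the argument of $\vartheta$ in the definition of $\psi$ is within $1/(128r)$ of $[-s_0,s_0]$. Thus $\psi$ is analytic on the unit disc and $|\psi|\le2$ there. By (11), $|\varphi\circ\psi|\le2$.

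*Step 3: the bias.* The Taylor coefficients of $\varphi\circ\psi$ are at most $2$ in absolute value. The first integral in (4) is its Taylor polynomial of degree $k$, evaluated at $\rho$. The error is therefore at most $2\rho^{k+1}/(1-\rho)$. Since $1-\rho\ge1/(2M)$, this proves (4).

*Step 4: the size of the weight.* For fixed $R$, the hybrid density is the product of the $R$-marginal of $g_{a'}$ and the complementary marginal of $g_a$. The first factor is at most $\Gamma^{|R|}$, by P1 and because it integrates to one against a probability measure. The second is at most $\Gamma^{|R|}g_a(z)$. For complex $\theta$, it follows that
$$|g^{(\theta)}(z)/g_a(z)|\le(|1-\theta|+\Gamma^2|\theta|)^K\le\exp\{(1+\Gamma^2)K|\theta|\}.$$
Schwarz's lemma gives $|\psi(\zeta)|\le2|\zeta|$. On the circle of radius $k/\{k+2(1+\Gamma^2)K\}$, the ratio in (3) is then at most $e^k$. Cauchy's estimate gives
$$|w_k|\le(k+1)e^k\{1+2(1+\Gamma^2)K/k\}^k\le B_k.\qquad∎$$

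## Appendix A3

### Proof of Theorem 2

Fix an arm $b$. For a candidate $\bar Q$ with hazard $Q$, and for $j=1,2$, define
$$d_j(\bar Q)=\sum_t\int\bar Q_b(t-1\mid z)\,|Q(t\mid z)-Q_b(t\mid z)|^j\,dG_b(z).$$
The excess risk of (7) is $d_2$. We have $d_2\le d_1$, and $d_1^2\le Kd_2$ by Cauchy–Schwarz. Telescoping the product that defines the survival function gives
$$\int|\bar Q(K\mid\cdot)-\bar Q_b(K\mid\cdot)|\,dG_b\le d_1(\bar Q).\tag{12}$$
In the other direction, suppressing $z$,
$$\bar Q_b(t-1)\,|Q(t)-Q_b(t)|\le|\bar Q(t)-\bar Q_b(t)|+|\bar Q(t-1)-\bar Q_b(t-1)|.\tag{13}$$

Draw $J=\lceil\sqrt n\rceil$ types from the mixing law of $\bar Q_b$. Their equal-weight mixture has expected absolute error at most $1/(2\sqrt J)$ at each $(t,z)$. By (13), some candidate has $d_2\le d_1\le Kn^{-1/4}$.

A type has at most $(K+1)^{r+1}$ causes. By the Sauer–Shelah lemma, each cause has at most $(n+1)^V$ possible vectors of values on $n$ histories. Put $H=V(K+1)^{r+1}\log(n+1)$. The losses therefore take at most $e^{JH}$ vectors of values on the sample, and they lie in $[0,2K]$. Symmetrization and the maximal inequality for finitely many Rademacher sums give
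$$E\,d_2(\hat{\bar Q}_b)\le Kn^{-1/4}+8K\sqrt{2(JH+\log2)/n}\le21K\sqrt H\,n^{-1/4}.$$
Using (12), Jensen's inequality and $\log(n+1)\le5n^{1/10}$, we obtain
$$E\int|\hat{\bar Q}_b(K\mid\cdot)-\bar Q_b(K\mid\cdot)|\,dG_b\le e_n.\tag{14}$$

Given the first half of the sample, the mean of (8) is
$$\int\hat{\bar Q}_a\,\frac{\bar Q_{a'}}{\hat{\bar Q}_{a'}\vee\eta}\,dG_{a'},$$
with all functions evaluated at time $K$. By P2 and (14), its expected distance from $\int\hat{\bar Q}_a\,dG_{a'}$ is at most $e_n/\eta$. By corollary 1 and (14), the expected distance of this last integral from $\Psi$ is at most $2\delta_k+B_ke_n$. The conditional standard deviation of (8) is at most $\sqrt{2/n}/\eta\le e_n/\eta$. Adding the three bounds proves (9). ∎

### Proof of Theorem 5

In arm $a$, the probability of being at risk at $t$ gains the factor $\bar G_{C,a}(t-1\mid z)\in[\eta,1]$. The excess risk therefore lies between $\eta d_2$ and $d_2$, and (14) holds with $e_n/\sqrt\eta$.

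By C1 and closure under products, $\Pi_{a'}\in\mathcal Q_r$. Each of its causes is a union of two causes from S2, and so has at most $(n+1)^{2V}$ vectors of values. Hence (14) holds for $\hat\Pi_{a'}$ with $2V$ in place of $V$.

The last paragraph of the preceding proof now applies, with C2 in place of P2. The sample size calculation at the start of appendix A4 covers this case as well. ∎

## Appendix A4

For the lower bounds we use the two-point inequality. If $|\Psi(P_+)-\Psi(P_-)|>2\varepsilon$, a successful estimator distinguishes the two laws, so $\mathrm{TV}(P_+^n,P_-^n)\ge1/2$. Consequently
$$n^*\ge1/\{2\,\mathrm{TV}(P_+,P_-)\}.\tag{15}$$

### Proof of Theorem 3

*Upper bound.* Take $k=\lceil2M\{\ell+\log(64M)\}\rceil$, so that $2\delta_k\le\varepsilon/8$. If $3B_ke_n/\eta\le\varepsilon/8$, then (9) and Markov's inequality give the required accuracy. It suffices that
$$n\ge\big[192K\{V(K+1)^{r+1}\}^{1/4}B_k/(\eta\varepsilon)\big]^{10}.$$
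We have $\Gamma^2\ell\le k\le\Gamma^{C'r}\ell$ for a universal $C'$. With $x=2+K/\ell$, it follows that $B_k\le x^{4k}$. Also $K+1\le x^\ell$ and $1/\varepsilon\le x^{2\ell}$. Substitution proves the upper bound.

*Lower bound: the hazards.* Put $\lambda=\Gamma^r$. We may assume $K\ge\lambda^8\ell$, since the bound is otherwise trivial. Let $m=\lfloor\ell/6\rfloor\ge\ell/12$ and $J=\lfloor K/(rm)\rfloor$. Since $r\le\lambda$ and $\lambda\ge2$,
$$\frac J{20\lambda^4}\ge\frac{3K}{20\lambda^5\ell}\ge\frac K{\lambda^8\ell}\ge1.\tag{16}$$
Divide the first $mJr$ visits into $m$ epochs, each made of $J$ blocks of $r$ visits.

Let the mediators be i.i.d. Bernoulli, with probability $p=\Gamma/(1+\Gamma)$ in arm $a$ and $1-p$ in arm $a'$. Then P1 holds with $\nu$ uniform on two points. For a block, let $X$ indicate that all its mediators equal one. Its mean is $u=p^r\ge1/\lambda$ in arm $a$, and $u/\lambda$ in arm $a'$.

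Nobody dies in arm $a'$. In arm $a$, half of the subjects never die, which ensures P2. Each remaining subject has a frailty $x\in[0,1]$ for each epoch. Such a subject can die only at the end of a block, with hazard
$$\kappa(1-x+xX/u),\qquad\kappa=\lambda/J.$$
By (16), $\kappa\le u\wedge\frac12$, so this is a valid instance of example 1. Its mean in arm $a$ is $\kappa$ for every $x$.

*Separation in one epoch.* Under $G_{a'}$, the probability of surviving an epoch is
$$F(y)=(1-y/J)^J,\qquad y=\lambda(1-x)+x\in[1,\lambda].$$
Put $k_0=\lceil\sqrt\lambda/8\rceil$. We claim that every polynomial of degree at most $k_0$ has uniform distance at least $1/160$ from $F$ on $[1,\lambda]$.

If $k_0=1$, use $F''\ge0.1$ on $[1,2]$. This gives $F(1)-2F(3/2)+F(2)\ge1/40$, which implies the claim.

If $k_0\ge2$, then $\lambda>64$ and $k_0\le\sqrt\lambda/4$. A polynomial within $1/160$ of $F$ is bounded by $0.4$. By the Markov brothers' inequality, its derivative is bounded by $0.8k_0^2/(\lambda-1)<0.06$. This contradicts $F(1)-F(2)>0.2$.

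By the Hahn–Banach and Riesz theorems, there are probability measures $\pi_+$ and $\pi_-$ for $x$ that have the same first $k_0$ moments and satisfy
$$\int F\,d(\pi_+-\pi_-)\ge1/80.\tag{17}$$

*Information in one epoch.* For a subject who enters the epoch alive, let $L_x$ be the likelihood ratio of the epoch's data relative to $x=0$. A survived block contributes the factor $1-\kappa x(X/u-1)/(1-\kappa)$. A fatal block contributes $1+x(X/u-1)$.

Put $v=(1-u)/u\le\lambda$ and $c=v\kappa^2/(1-\kappa)^2\le4\lambda^3/J^2$. When $x=0$, death is independent of the mediators. Hence $E_0L_xL_{x'}=\mathcal H(xx')$, where
$$\mathcal H(s)=\sum_{j=1}^J\kappa(1-\kappa)^{j-1}(1+cs)^{j-1}(1+vs)+(1-\kappa)^J(1+cs)^J.$$
The coefficients $\mathcal H_i$ of this polynomial are nonnegative. At $s=J/(4\lambda^3)\ge1$, we have $\mathcal H(s)\le(1+vs)e^{cJs}\le5\lambda s$.

Let $L_\pm=\int L_x\,d\pi_\pm$. Because the first $k_0$ moments agree,
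$$E_0(L_+-L_-)^2=\sum_{i>k_0}\mathcal H_i\Big\{\int x^i\,d(\pi_+-\pi_-)\Big\}^2\le\frac{\mathcal H(s)}{s^{k_0+1}}\le\Big(\frac{20\lambda^4}J\Big)^{k_0}.\tag{18}$$

*Combining the epochs.* Under $P_\pm$, draw $m$ signs for each subject, uniformly subject to their product being $\pm1$. Given the signs, draw the epoch frailties independently from the corresponding laws $\pi_+$ or $\pi_-$. The two frailty distributions differ by
$$2^{1-m}(\pi_+-\pi_-)^{\otimes m}.$$
By (17), and allowing for the subjects who never die,
$$\Psi(P_+)-\Psi(P_-)\ge160^{-m}>2\varepsilon.$$
The last inequality uses $m\le\ell/6$ and $\varepsilon\le10^{-3}$.

If some epoch is not reached, its likelihood factor is one for every $x$, so the two likelihoods agree. Otherwise their difference is at most the product of the $m$ terms $|L_+-L_-|$. Apply Cauchy–Schwarz, and then (18) conditionally in each epoch. This gives
$$2\,\mathrm{TV}(P_+,P_-)\le(20\lambda^4/J)^{k_0m/2}.$$
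Since $k_0m/2\ge\sqrt\lambda\,\ell/192$, (15) and (16) prove the lower bound. ∎

### Proof of Corollary 2

The upper bound on $\log n^*$ follows from (10). So does the lower bound when $K/\ell\ge2\Gamma^{16r}$. In the remaining range it suffices to show that $\log n^*\ge\ell/2$. Let death in arm $a$ occur only at visit $K$, independently of the mediators, with survival probability $1/2$ or $1/2+3\varepsilon$. Then (15) gives $n^*\ge1/(3\varepsilon)$.

If $\log K=o(\log n)$, then $(B_k+2/\eta)e_n\to0$ for each fixed $k$, so (9) gives uniform consistency. Otherwise $K\ge n^c$ along a subsequence, for some $c>0$. For a sufficiently small fixed $\varepsilon$, the lower bound in (10) eventually exceeds $n$ along that subsequence. ∎

## Appendix A5

### Proof of Theorem 4

Let $\Omega=\{q\in\mathbb C:|q|<1,\ |1-q|<1\}$. With $x=(2q-1)/\sqrt3$, the map
$$q\mapsto\{(1+ix)/(1-ix)\}^{3/2}$$
sends $\Omega$ conformally onto the right half-plane, and sends a real $q$ to $e^{i\alpha(q)}$. The pseudo-hyperbolic distance between the images of $p$ and $p'$ is $\rho_*$. There is therefore a conformal map $\psi_*$ from the unit disc onto $\Omega$, real on the real axis, with $\psi_*(0)=p$ and $\psi_*(\rho_*)=p'$.

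*Upper bound.* For a type of order one, survival through $K$ is an intersection of events concerning single visits. Under i.i.d. Bernoulli($q$) mediators, its probability is zero or of the form $q^i(1-q)^j$. The mean survival probability of any mixture is thus bounded by one on $\Omega$. Put
$$L_q(z)=\prod_t\Big(\frac qp\Big)^{z_t}\Big(\frac{1-q}{1-p}\Big)^{1-z_t},\qquad w_k=\sum_{j\le k}\rho_*^j\,[\zeta^j]L_{\psi_*(\zeta)}.$$
The bias bound follows as in step 3 of appendix A2.

For the variance, note that
$$E_p|L_q|^2=\Big\{1+\frac{|q-p|^2}{p(1-p)}\Big\}^K.$$
Schwarz's lemma gives $|\psi_*(\zeta)-p|\le|\zeta|$. Cauchy's estimate in $L^2$, on circles of radius increasing to $K^{-1/2}$, then gives $E_pw_k^2\le C_{p,p'}K^k$. Taking $k=\ell/\log(1/\rho_*)+O(1)$ yields $n^*=O(K^k/\varepsilon^2)$.

*Lower bound.* Fix $R>R_1>1$, and let $\Omega_R=\{|q|<R,\ |1-q|<R\}$. Let $\Phi$ map $\Omega_R$ conformally onto the unit disc, with $\Phi(p)=0$ and $\Phi$ real on the real axis. Then $\rho_R\equiv|\Phi(p')|\to\rho_*$ as $R\downarrow1$.

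Fix $k$, and apply Cauchy's formula to $\Phi^{k+1}$ on the two arcs that bound $\Omega_{R_1}$. On the closure of $\Omega$, this gives
$$\Phi(q)^{k+1}=\sum_{i\ge0}\{u_iq^i+v_i(1-q)^i\},\qquad|u_i|,|v_i|\le R_1^{-i}.\tag{19}$$
The coefficients are real by symmetry. Let $\varphi_K$ be this sum restricted to $i\le\sqrt K$.

Let $E_i(z)$ be the average of $\prod_{t\in I}z_t$ over sets $I$ of size $i$. It is a survival probability of order one: choose $i$ visits at random, and die at $K$ if any of them has $z_t=0$. The same holds for $E_i(1-z)$. Put $c=(1-1/R_1)/8$, allow no deaths before $K$ or in arm $a'$, and define
$$\bar Q_\pm(K\mid z)=\frac12+c\sum_{i\le\sqrt K}\{u_i^\pm E_i(z)+v_i^\pm E_i(1-z)\}.$$
Superscripts denote positive and negative parts. Both functions lie in $[1/2,3/4]$. Both belong to $\mathcal Q_1$, with the unused mixing weight placed on certain death at $K$.

Write their difference as $cD$. Then $E_qD=\varphi_K(q)$, so the two values of $\Psi$ differ by $c\rho_R^{k+1}+o(1)$ as $K\to\infty$.

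The function $D$ is symmetric and multilinear. Let $\varphi_{K,j}$ be the Taylor coefficients of $\varphi_K$ at $p$. Expanding $D$ in the orthogonal products $\prod_{t\in S}(z_t-p)$ gives
$$E_pD^2=\sum_{j\le\sqrt K}\varphi_{K,j}^2\,\{p(1-p)\}^j\Big/\binom Kj.$$
The disc about $p$ of radius $\delta=p\wedge(1-p)$ lies in the closure of $\Omega$. By (19), $|\varphi_{K,j}|\le C\delta^{-j}$. For $j\le k$, this improves by the factor $R_1^{-\sqrt K}$, because $\Phi^{k+1}$ vanishes to order $k+1$ at $p$. Using $\binom Kj\ge(K/j)^j$, we obtain
$$E_pD^2\le O(R_1^{-2\sqrt K})+C^2\sum_{k<j\le\sqrt K}\Big(\frac j{\delta^2K}\Big)^j=O(K^{-k-1}).$$

The chi-square divergence between the two observed laws has the same order. Their $n$-fold products therefore have total variation below $1/2$ unless $n\ge c'K^{k+1}$, where $c'>0$ does not depend on $K$. Hence
$$\liminf_{K\to\infty}\frac{\log n^*}{\log K}\ge k+1\qquad\text{whenever }c\rho_R^{k+1}>2\varepsilon.$$
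Take the largest such $k$, divide by $\ell$, let $\varepsilon\to0$, and then let $R\downarrow1$. ∎

### Proof of Lemma 1

In both parts, deaths occur only at visit $K$ in arm $a$.

(i) Use i.i.d. Bernoulli mediators with probabilities $2/3$ in arm $a$ and $1/3$ in arm $a'$. Under $P_+$ nobody dies. Under $P_-$ a subject dies with probability $1/2$ if $\sum_tz_t\le K/2$. The values of $\Psi$ differ by at least $1/4$. Hoeffding's inequality gives $\mathrm{TV}(P_+,P_-)\le e^{-K/18}/4$, and (15) applies.

(ii) Code the mediator as $\pm1$. Put $\gamma=K^{-1/2}$, $c_t=\gamma(1-\gamma)^{t-1}$ and $S_t=\sum_{s\le t}c_sz_s$. Let
$$\bar Q_\pm(K\mid z)=3/4\pm S_K/4.$$
These are mixtures of constant types and types that depend on one visit, and they satisfy P2.

In arm $a'$, let the mediators be i.i.d. with mean $1/3$. The values of $\Psi$ then differ by $\sum_tc_t/6>1/10$. In arm $a$, let $Z_t$ have the sign opposite to $S_{t-1}$ with probability $2/3$, counting zero as positive. Then $\mathrm{TV}(P_+,P_-)=E|S_K|/4$.

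Put $Y_t=|S_t|/c_{t+1}$. We have $Y_t=|Y_{t-1}+\xi_t|/(1-\gamma)$, where the $\xi_t$ are independent signs equal to $-1$ with probability $2/3$. Let $y_0=\sqrt K/20$. For large $K$, the bound $Y_{t-1}\le y_0$ implies $Y_t\le|Y_{t-1}+\xi_t|+0.1$.

Let $x_t=E[e^{Y_t/4};\ Y_0,\dots,Y_{t-1}\le y_0]$. Note that $e^{1/40}(2e^{-1/4}+e^{1/4})/3<0.98$. Separating the cases $Y_{t-1}\ge1$ and $Y_{t-1}<1$ gives $x_t\le0.98x_{t-1}+2$, so $x_t\le100$.

The probability that some $Y_t$ exceeds $y_0$ is therefore at most $100Ke^{-\sqrt K/80}$. Outside that event, $|S_K|\le y_0c_{K+1}\le e^{-\sqrt K}$. Since $|S_K|\le1$ always, (15) completes the proof. ∎
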